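# A Short Proof of Efficient Approximate Planning in Continuous Space Markovian Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szepesvári proved that value iteration on a random sample of states gives a uniformly near-optimal policy in polynomial time, provided that the transition density is bounded and Lipschitz. We derive his main theorem from two short, elementary lemmas, without covering numbers or any uniform law of large numbers. The proof needs fewer samples and does not use the Lipschitz condition. The same lemmas, together with a grid, give his companion theorem for a fixed sample.

**Keywords:** Markovian Decision Problems, planning, random Bellman operator, Monte-Carlo algorithms

## 1. Introduction

Solving a Markovian Decision Problem (MDP) on a regular grid takes time exponential in the number of state variables. The tree search of Kearns, Mansour and Ng [5] avoids this cost, but is exponential in the effective horizon $1/(1-\gamma)$, where $\gamma$ is the discount factor. Rust [7] showed that, for bounded Lipschitz models, value iteration on one random sample of states approximates the optimal value function $V^*$ at a cost polynomial in both quantities.

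Szepesvári [9] turned Rust's method into a planner and proved two theorems about it. If the sample is drawn once, the greedy policy is $\varepsilon$-optimal with high probability. If the sample is redrawn for each decision, the resulting stochastic policy is $\varepsilon$-optimal. The second statement is his main theorem, and he deduces it from the first.

His proof applies Pollard's maximal inequality and a covering argument to an auxiliary, unnormalized operator. It transfers the estimate to the normalized operator and then to its powers. A Bellman-residual bound gives the first theorem, and three more lemmas lead to the second.

Our starting point is that a decision at a state $x$ involves only $N+1$ states: $x$ and the sample points $X_1,\dots,X_N$. It is enough to integrate the single function $V^*$ accurately from these states. The states $X_j$ depend on the sample used for integration, but conditioning on $X_j$ freezes just one term of the sum. An exponential moment bound and a union bound therefore replace the whole uniform convergence argument. Clearing the denominator in the weights removes the auxiliary operator as well.

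The ingredients have precedents. Comparing with $V^*$ only at visited states, and passing from probably good actions to a good policy, come from [5]; see also the exposition in [10]. There, every visited state has its own independent sample. Finite-horizon stochastic meshes [4] have a separate layer of states for each date, and Avramidis and Matzinger [1] analyze them under moment conditions alone. For recent work on finite-horizon planning, see [6].

The closest argument we know is that of Belomestny, Schoenmakers and Zorina [2, Theorem 2], for value estimation on a finite-horizon mesh. They propagate the maximum error over the mesh, as Lemma 5.2 does. They then bound the one-step error by a supremum over all states and actions, using empirical process theory for Lipschitz densities bounded away from zero. That is the step we avoid. The moment calculation below is Bernstein's, and conditioning on a point and clearing a denominator are familiar devices. Our contribution is to show that these suffice for the theorem of [9], although one sample is reused in every iteration.

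Sections 2 and 3 describe the model and the algorithm. The theorems are stated in Section 4 and proved in Section 5. Section 6 discusses the assumptions.

## 2. Preliminaries

### 2.1. Notation

All functions are measurable, $\|\cdot\|_\infty$ is the supremum norm, and $\|\cdot\|_1$ is the $\ell^1$ norm of a vector. Integrals are over $\mathcal X=[0,1]^d$, and logarithms are natural.

### 2.2. The Model

The MDP has state space $\mathcal X$, action set $\mathcal A$, transition density $p(y|x,a)$, reward $r(x,a)$ and discount factor $0\le\gamma<1$. The following assumption holds throughout.

**Assumption 2.1.** The set $\mathcal A$ is finite, $\|p\|_\infty\le K_p$ and $\|r\|_\infty\le K_r$.

Since $\mathcal X$ has volume one, $K_p\ge1$. The next assumption is needed only for the fixed-sample theorem.

**Assumption 2.2.** There is an $L_p>0$ such that $|p(y|x,a)-p(y|z,a)|\le L_p\|x-z\|_1$ for all $x,y,z,a$.

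Put $K=K_r/(1-\gamma)$. For a bounded function $V$ and a stationary policy $\pi$ that selects $a$ at $x$ with probability $\pi(x,a)$, define

$$
(T_aV)(x)=r(x,a)+\gamma\int p(y|x,a)V(y)\,dy,
$$

$$
TV=\max_aT_aV,\qquad T_\pi V=\sum_a\pi(\cdot,a)\,T_aV.
$$

The operators $T$ and $T_\pi$ are $\gamma$-contractions. Their fixed points are the optimal value $V^*$ and the policy value $V_\pi$. The functions $V^*$, $V_\pi$ and $T_aV^*$ are bounded in absolute value by $K$.

A policy is *$\varepsilon$-optimal* if $\|V^*-V_\pi\|_\infty\le\varepsilon$. Since $\|V^*-V_\pi\|_\infty\le\|V^*-T_\pi V^*\|_\infty+\gamma\|V^*-V_\pi\|_\infty$, we have the standard bound (cf. [8])

$$
\|V^*-V_\pi\|_\infty\le\frac{\|V^*-T_\pi V^*\|_\infty}{1-\gamma}. \tag{1}
$$

## 3. The Algorithm

We use the algorithm of [9] unchanged. Let $X_1,\dots,X_N$ be independent and uniform on $\mathcal X$. Set

$$
\hat p_i(x,a)=\frac{p(X_i|x,a)}{\sum_{j=1}^Np(X_j|x,a)},
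$$

with $\hat p_i(x,a)=0$ if the denominator vanishes. These weights are nonnegative and sum to at most one. The random Bellman operators are

$$
(\hat T_aV)(x)=r(x,a)+\gamma\sum_{i=1}^N\hat p_i(x,a)V(X_i),\qquad \hat TV=\max_a\hat T_aV.
$$

Fix $V_0$ with $\|V_0\|_\infty\le K$ and an integer $t\ge0$, and write $V_s=\hat T^sV_0$. Let $\hat\pi(x)$ maximize $(\hat T_aV_t)(x)$ over $a$, with ties broken by any measurable rule. Table 1 computes this action.

**Table 1.** Computing $\hat\pi(x)$.

| Step | Operation |
|---|---|
| 1 | Draw $X_1,\dots,X_N$ and set $v_i=V_0(X_i)$. |
| 2 | Perform $t$ simultaneous updates $v_i\leftarrow\max_a\{r(X_i,a)+\gamma\sum_j\hat p_j(X_i,a)v_j\}$. |
| 3 | Output an action maximizing $r(x,a)+\gamma\sum_j\hat p_j(x,a)v_j$. |

Keeping one sample for all decisions gives the deterministic policy $\hat\pi$, which depends on that sample. Drawing a new sample for each decision gives the *on-line policy*

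$$
\pi(x,a)=\mathbb P(\hat\pi(x)=a). \tag{2}
$$

**Remark 3.1.** Count an arithmetic operation, a uniform random number or a function evaluation as one step. If the weights are recomputed when needed, a decision takes $O(dN+(t+1)|\mathcal A|N^2)$ steps and stores $O(dN)$ numbers.

## 4. Results

Every policy is $2K$-optimal, so we assume $0<\varepsilon<2K$. Put

$$
u=\frac{\varepsilon(1-\gamma)^2}{16K}<\frac18,
$$

and let the number of iterations satisfy

$$
\gamma^{t+1}\le\frac{\varepsilon(1-\gamma)}{8K}. \tag{3}
$$

For example, $t=\lceil(1-\gamma)^{-1}\log(8K/(\varepsilon(1-\gamma)))\rceil$ suffices. The two theorems are numbered as in [9], and the second is the main one.

**Theorem 4.1 (fixed sample).** *Suppose that Assumptions 2.1 and 2.2 and condition (3) hold. If $0<\delta<1$ and*

$$
N\ge\frac{8K_p}{u^2}\left(\log\frac{4|\mathcal A|}{\delta}+d\log\left\lceil\frac{2L_pd}{u}\right\rceil\right), \tag{4}
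$$

*then $\hat\pi$ is $\varepsilon$-optimal with probability at least $1-\delta$.*

**Theorem 4.2 (on-line planning).** *Suppose that Assumption 2.1 and condition (3) hold. If*

$$
N\ge\frac{16K_p}{u^2}\log\frac{32|\mathcal A|K_p}{u^3}, \tag{5}
$$

*then the on-line policy (2) is $\varepsilon$-optimal.*

By Remark 3.1, with the smallest admissible $t$ and $N$, an on-line decision takes time and space polynomial in $K_r/\varepsilon$, $K_p$, $|\mathcal A|$, $d$ and $1/(1-\gamma)$. For a fixed sample, $\log(1+L_p)$ and $\log(1/\delta)$ join this list.

The theorems contain those of [9], including their constants. To state this precisely, let

$$
t(\varepsilon)=\left\lceil\frac{\log(8K/(\varepsilon(1-\gamma)))}{\log(1/\gamma)}\right\rceil,
$$

read as $0$ when $\gamma=0$.

**Corollary 4.3 (the parameters of [9]).** *Under Assumptions 2.1 and 2.2, the conclusion of Theorem 4.1 holds if $t\ge t(\varepsilon)$ and*

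$$
N\ge512K^2K_p^2\left(\frac{24(K+1)}{\varepsilon(1-\gamma)^2}\right)^2
\left[\log\frac{8(t+1)|\mathcal A|}{\delta}+d\log\left(\left\lfloor\frac{384(K+1)^2L_pd}{\varepsilon(1-\gamma)^2}\right\rfloor+1\right)\right]. \tag{6}
$$

*The conclusion of Theorem 4.2 holds if $t\ge t(\varepsilon')$, where $\varepsilon'=\varepsilon(1-\gamma)/(2(1+\gamma))$, and*

$$
N\ge512K^2K_p^2\left(\frac{96(K+1)}{\varepsilon(1-\gamma)^3}\right)^2
\left[\log\frac{32(t+1)|\mathcal A|K}{\varepsilon(1-\gamma)}+d\log\left(\left\lfloor\frac{768(K+1)^2L_pd}{\varepsilon(1-\gamma)^3}\right\rfloor+1\right)\right]. \tag{7}
$$

Where [9] has ceilings in place of these floors, its requirement is only larger. The polynomial cost for these parameters again follows from Remark 3.1.

The proof has two parts. Lemma 5.1 shows that $\hat T_aV^*$ is probably close to $T_aV^*$ at a given state, even if that state is a sample point. Lemma 5.2 shows that closeness at $x,X_1,\dots,X_N$ makes $\hat\pi(x)$ a good action. Each theorem then follows from a union bound and (1). Neither theorem is used to prove the other.

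## 5. Proof

### 5.1. An Inequality for Random Bellman Operators at One State

Write $c=u^2/(8K_p)$.

**Lemma 5.1.** *Fix an action $a$ and a function $f$ with $\|f\|_\infty\le1$, and put $\mu(z)=\int p(y|z,a)f(y)\,dy$. Let $\xi$ be either a deterministic state or $X_j$ for a fixed $j$. With probability at least $1-2e^{-cN}$,*

$$
\frac1N\sum_{i=1}^Np(X_i|\xi,a)\bigl(f(X_i)-\mu(\xi)-2u\bigr)<-u. \tag{8}
$$

*Proof.* For a state $z$, let $h_z(y)=p(y|z,a)(f(y)-\mu(z)-2u)$. Under the density $p(\cdot|z,a)$, the function $f$ has mean $\mu(z)$ and variance at most one. Hence

$$
|h_z|\le3K_p,\qquad \int h_z=-2u,\qquad \int h_z^2\le K_p(1+4u^2)\le2K_p.
$$

Take $\lambda=u/(4K_p)$, so that $|\lambda h_z|\le1$. Since $e^s\le1+s+s^2$ for $|s|\le1$,

$$
\int e^{\lambda(h_z+u)}\le e^{\lambda u}(1-2\lambda u+2\lambda^2K_p)\le e^{-\lambda u+2\lambda^2K_p}=e^{-c}.
$$

By Markov's inequality, (8) fails with probability at most

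$$
\mathbb E\prod_{i=1}^Ne^{\lambda(h_\xi(X_i)+u)}.
$$

If $\xi$ is deterministic, independence bounds this by $e^{-cN}$. If $\xi=X_j$, condition on $X_j$. The other $N-1$ points remain independent and uniform, and the $j$th factor is at most $e^{4\lambda K_p}=e^u$. The expectation is therefore at most $e^ue^{-c(N-1)}\le2e^{-cN}$, because $c\le u<1/8$. $\square$

The left side of (8) is negative, so the numbers $p(X_i|\xi,a)$ cannot all vanish. Dividing by their average gives $\sum_i\hat p_i(\xi,a)f(X_i)<\mu(\xi)+2u$.

Call $\xi$ *good* if (8) holds for every action and for both functions $f=\pm V^*/K$. Writing

$$
\Delta(z)=\max_a\bigl|(\hat T_aV^*)(z)-(T_aV^*)(z)\bigr|,
$$

we have, for each $\xi$ as in the lemma,

$$
\mathbb P(\xi\text{ is not good})\le4|\mathcal A|e^{-cN},\qquad \xi\text{ good}\ \Longrightarrow\ \Delta(\xi)\le2Ku. \tag{9}
$$

### 5.2. Powers of Random Bellman Operators

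The loss of the action chosen at $x$ is

$$
g(x)=V^*(x)-(T_{\hat\pi(x)}V^*)(x)\in[0,2K].
$$

The next lemma holds for every realization of the sample.

**Lemma 5.2.** *If (3) holds and $\Delta\le\eta$ on $S=\{x,X_1,\dots,X_N\}$, then*

$$
g(x)\le\frac{\varepsilon(1-\gamma)}2+\frac{2\eta}{1-\gamma}.
$$

*Proof.* Let $E_s=\max_{z\in S}\max_a|(\hat T_aV_s)(z)-(T_aV^*)(z)|$. Adding and subtracting $\hat T_aV^*$ gives

$$
E_s\le\gamma\max_i|V_s(X_i)-V^*(X_i)|+\eta.
$$

Since $V_{s+1}=\max_a\hat T_aV_s$ and $V^*=\max_aT_aV^*$, we also have $|V_{s+1}-V^*|\le E_s$ on $S$. Thus $E_0\le2K\gamma+\eta$ and $E_{s+1}\le\gamma E_s+\eta$, so

$$
E_t\le2K\gamma^{t+1}+\frac{\eta}{1-\gamma}.
$$

By the choice of $\hat\pi(x)$,

$$
V^*(x)\le\max_a(\hat T_aV_t)(x)+E_t=(\hat T_{\hat\pi(x)}V_t)(x)+E_t\le(T_{\hat\pi(x)}V^*)(x)+2E_t.
$$

Hence $g(x)\le2E_t$, and (3) gives the claim. $\square$

### 5.3. The $\varepsilon$-optimality of the Two Policies

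*Proof of Theorem 4.1.* Divide $\mathcal X$ into $m^d$ equal cubes, where $m=\lceil2L_pd/u\rceil$. By (9) and (4), all their centers are good with probability at least $1-4|\mathcal A|m^de^{-cN}\ge1-\delta$. Suppose that this event occurs.

Every state $x$ is within $\ell^1$ distance $d/(2m)$ of a center $z$, so $|p(y|x,a)-p(y|z,a)|\le u/4$ for all $y$ and $a$. In (8) with $\xi=z$, replace each $p(X_i|z,a)$ by $p(X_i|x,a)$, keeping $\mu(z)$. The left side changes by at most $3u/4$ and so stays negative. Dividing as before, we obtain, for all $a$ and $f=\pm V^*/K$,

$$
\sum_i\hat p_i(x,a)f(X_i)<\mu(z)+2u\le\mu(x)+3u.
$$

Thus $\Delta\le3Ku$ everywhere. Lemma 5.2 gives $\|g\|_\infty\le(\frac12+\frac38)\varepsilon(1-\gamma)$, and (1) applied to $\hat\pi$ finishes the proof. $\square$

*Proof of Theorem 4.2.* Fix $x$, and let $q$ be the probability that at least one of $x,X_1,\dots,X_N$ is not good. Using (9), the inequality $N+1\le(2/c)(1+cN/2)\le(2/c)e^{cN/2}$, and then (5),

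$$
q\le4|\mathcal A|(N+1)e^{-cN}\le\frac{8|\mathcal A|}{c}e^{-cN/2}\le2u.
$$

If all these states are good, Lemma 5.2 applies with $\eta=2Ku$. Otherwise $g(x)\le2K$. By (2), therefore,

$$
0\le V^*(x)-(T_\pi V^*)(x)=\mathbb E\,g(x)\le\frac{\varepsilon(1-\gamma)}2+\frac{4Ku}{1-\gamma}+4Ku\le\varepsilon(1-\gamma).
$$

This is a deterministic inequality valid for every $x$, so (1) gives $\|V^*-V_\pi\|_\infty\le\varepsilon$. $\square$

It remains to compare the constants with those of [9].

*Proof of Corollary 4.3.* Both choices of $t$ satisfy (3), since $\varepsilon'<\varepsilon$.

The factor before the bracket in (6) equals $1152(K+1)^2K_p^2/u^2$, which exceeds $8K_p/u^2$. The bracket dominates the one in (4) term by term, since $2L_pd/u=32KL_pd/(\varepsilon(1-\gamma)^2)$. So (6) implies (4).

For (7), put $w=K_p/(1-\gamma)\ge1$ and $b=32|\mathcal A|K/(\varepsilon(1-\gamma))>16$. The right side of (7) is at least $512w^2u^{-2}\log b$. On the other hand,

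$$
\frac{32|\mathcal A|K_p}{u^3}\le\left(\frac{2|\mathcal A|K_p}{u}\right)^4=(wb)^4,\qquad \log(wb)\le w-1+\log b\le w\log b.
$$

The right side of (5) is thus at most $64w^2u^{-2}\log b$, and (7) implies (5). $\square$

## 6. Conclusions and Further Work

The on-line guarantee needs no approximation that is uniform over the state space, because the expectation over the sample is taken before the supremum over $x$. The resulting sample size (5) involves neither $d$ nor $L_p$, and it is unchanged when the rewards and $\varepsilon$ are rescaled together. Up to logarithms, it has order $K_pK^2/(\varepsilon^2(1-\gamma)^4)$, compared with $dK_p^2K^2(K+1)^2/(\varepsilon^2(1-\gamma)^6)$ in (7).

The fixed-sample theorem, in contrast, is false under boundedness alone. Given $N$, take $d=1$, $\gamma=1/2$ and $V_0=0$. Cut $G=[0,1/2)$ into $2N$ equal cells. Cut $B=[1/2,1]$ into intervals $B_J$, one for each union $J$ of $N$ cells. There are two actions:

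- In $G$, both pay $1$ and move to a uniform point of $G$.
- In $B_J$, the first pays $0$ and moves to a uniform point of $J$. The second pays $1/4$ and moves to a uniform point of $B$.

Here $K_p=4$ and $K_r=1$ for every $N$. We have $V^*=2$ on $G$, while on $B$ the two values of $T_aV^*$ are $1$ and $3/4$. Every sample misses some $J$. On that $B_J$, the first action is estimated at $0$ and the second at no less than $1/4$, so $\hat\pi$ chooses the second. Hence $\|V^*-V_{\hat\pi}\|_\infty\ge1/4$ for every sample and every $t$. This explains why the route through Theorem 4.1 requires a regularity assumption that Theorem 4.2 does not.

The dimension can still enter through $K_p$, which may grow exponentially with $d$; Bray [3] shows how restrictive Rust's class of models is in high dimension. However, the proof of Theorem 4.2 uses no geometry. It applies word for word when the $X_i$ are drawn from any probability measure and $p$ is a bounded density with respect to that measure. Finding sampling measures that keep this bound small is a natural next problem.
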